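# The Price of Additive Error n/d in Graph Streams: Stretch, Estimates and Passes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kapralov and Woodruff showed that computing a spanner with additive error $n/d$ in one streaming pass takes $\tilde\Theta(nd)$ bits. We ask how much space is saved by also allowing a multiplicative stretch, by asking only for a distance estimate, or by taking more passes.

For every constant stretch $\alpha\ge1$ and $1\le d\le n/\lfloor\alpha\rfloor$, we show that the one-pass complexity in insertion-only streams is $\tilde\Theta(nd^{1/\lfloor\alpha\rfloor})$. The lower bound holds even for estimating the distance between two fixed vertices. It is unconditional for $\alpha<4$ and $5\le\alpha<6$, and assumes Erdős' girth conjecture otherwise. The algorithm is deterministic. It also yields a one-pass $(k,k-1)$-spanner with $O(kn^{1+1/k})$ edges, which lowers the one-pass stretch on long distances from $2k-1$ to $k$.

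We also prove, unconditionally, that *finding* a path with additive error $n/d$ takes $nd^{1-o(1)}$ bits even with $o(\sqrt{\log d})$ passes.

## 1. INTRODUCTION

Long distances in an unweighted graph are easier to compress than short ones. Call a subgraph $H\subseteq G$ an *$(\alpha,\beta)$-spanner* if $\mathrm{dist}_H(u,v)\le\alpha\,\mathrm{dist}_G(u,v)+\beta$ for all $u,v$. With about $n^{1+1/k}$ edges, stretch $2k-1$ is believed to be optimal for adjacent pairs. However, the same size suffices for $(k,k-1)$-spanners [BKMP10] and for $(1+\epsilon,O_{\epsilon,k}(1))$-spanners [EP04]. Moreover, $\tilde O(n)$ edges suffice for purely additive error $O(n^{0.403})$ [TZ23].

Much of this is lost when the edges arrive in a stream. One pass suffices for $(2k-1,0)$-spanners [Bas08, Elk11]. For purely additive error $n/d$, Kapralov and Woodruff [KW14] gave a one-pass algorithm with $\tilde O(nd)$ space that also supports deletions. They proved that $\Omega(nd)$ bits are necessary even without deletions.

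Their lower bound leaves three possible routes to an improvement. It is stated for purely additive error, it requires the algorithm to produce edges rather than a number, and its hard instance becomes easy with a second pass. We examine all three.

**Our results.** We begin with an algorithm. Let $f_k(\ell)=k\ell$ for even $\ell$ and $f_k(\ell)=k\ell+k-1$ for odd $\ell$.

**THEOREM 1.** *For every integer $k\ge1$ and every $1\le d\le n/k$, a deterministic one-pass algorithm computes a $(k,n/d)$-spanner in insertion-only streams while storing $O(knd^{1/k})$ edges. With $O(kn^{1+1/k})$ edges it stretches every distance $\ell$ to at most $f_k(\ell)$.*

Offline constructions with comparable stretch appear in [BKMP10, Par14, CL26, PT26]. As far as we know, none has been implemented in one pass. Our analysis adapts the counting of improved pairs from [BKMP10] and the use of ball sizes in place of sampled centers from [PT26]. The new point is that the later edge of a two-edge path can make up for the earlier one, even if the earlier one has been discarded.

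An *$(\alpha,\beta)$-estimate* is a value between $\mathrm{dist}_G(s,t)$ and $\alpha\,\mathrm{dist}_G(s,t)+\beta$, where $s,t$ are fixed in advance. Let $\gamma_k(x)$ be the largest number of edges in a graph with at most $x$ vertices and girth at least $2k+2$. The girth conjecture says that $\gamma_k(x)=\Omega(x^{1+1/k})$. It is known for $k=1,2,3,5$ (see [Ben66]).

**THEOREM 2.** *Fix an integer $k\ge1$ and $\epsilon\in(0,1]$. Let $1\le d\le n$ and $\lambda=\log(2n/d)$. Any one-pass insertion-only algorithm that returns a $(k+1-\epsilon,\,n/d)$-estimate with probability at least $2/3$ uses*
$$\Omega\Big(n+\frac{n\lambda}{d}\,\gamma_k\Big(\frac d{C\lambda^2}\Big)\Big)$$
*bits, where $C$ and the implied constant depend only on $k,\epsilon$. If the girth conjecture holds for $k$, this is $\Omega(nd^{1/k}/\lambda^{1+2/k})$.*

**COROLLARY 3.** *Fix $\alpha\ge1$, and suppose that the girth conjecture holds for $k=\lfloor\alpha\rfloor$. For $1\le d\le n/k$, both $(\alpha,n/d)$-spanners and $(\alpha,n/d)$-estimates take $\tilde\Theta(nd^{1/k})$ bits in one pass over an insertion-only stream.*

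In particular, the dynamic streaming algorithm of [KW14] remains optimal up to polylogarithmic factors when only one distance is wanted and a factor of $1.99$ is allowed as well. This needs no conjecture.

The instance of [KW14] cannot prove Theorem 2, because its distance is a sum over blocks and can be estimated by sampling a few of them. We place blocks in parallel, in groups that are revealed late, and correlate them using a dual polynomial for OR [Spa08, BIVW16]. The analysis follows the Fourier method for hidden matching problems [GKKRW07, VY11, DM20], with the masking used in pattern matrices [She11].

Finally, a few more passes barely help to find the path.

**THEOREM 4.** *There is an absolute constant $c$ such that the following holds for $d\le n$ and $1\le p\le\sqrt{\log d}/c$. Any $p$-pass insertion-only algorithm that, with probability at least $2/3$, outputs $H\subseteq G$ with $\mathrm{dist}_H(s,t)\le\mathrm{dist}_G(s,t)+n/d$ uses at least $nd\cdot2^{-cp\sqrt{\log d}}$ bits.*

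Thus in $\tilde O(n)$ space, a spanner with additive error $n^{0.99}$ needs $\Omega(\sqrt{\log n})$ passes.

The closest earlier results are the $n^{2-o(1)}$ multi-pass bounds for exact distances [AR20, CKP+21, AS23]. Chaining identical copies of those instances gives $d^{2-o(1)}$, which is below $n$ when $d<\sqrt n$. We use the permutation hiding method of [CKP+21, AS23] in a communication form that admits a direct sum argument.

We do not determine the multi-pass complexity of estimation, or the one-pass complexity with deletions when $\alpha\ge2$.

**Organization.** Section 2 collects tools, including a lemma used in both lower bounds. Sections 3, 4 and 5 prove Theorems 1, 2 and 4, respectively.

## 2. PRELIMINARIES

Graphs are simple, undirected and unweighted, on a known set of $n$ vertices. Disconnected pairs have distance $\infty$. An algorithm's output is a function of its final memory state and its random string, and the random string is not charged. Logarithms are in base 2.

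We write $B_H(x,r)$ for the ball of radius $r$ around $x$ in $H$, TV for total variation distance, Ent for entropy and $I$ for mutual information. For a function $g$ on $\{\pm1\}^T$, let $\hat g(A)=\mathbf E_x[g(x)\prod_{i\in A}x_i]$.

**THEOREM 5 (HYPERCONTRACTIVITY, see [O'D14]).** *For $0\le\delta\le1$, we have $\sum_A\delta^{|A|}\hat g(A)^2\le\|g\|_{1+\delta}^2$.*

**THEOREM 6 ([HJMR10]).** *Let $(V,M)$ be finite random variables. Using public coins, a player who knows $V$ can send a prefix-free message of expected length $O(I(V;M)+1)$ from which everyone decodes a sample from the law of $M$ given $V$.*

**Masked samples.** Let $X$ be uniform in $\{\pm1\}^T$ and let $\Pi$ be a finite random variable, possibly correlated with $X$. Let $\iota$ be the value of $\log(2^T\Pr[X=x\mid\Pi=\pi])$ at $(x,\pi)=(X,\Pi)$. For $\tau>0$,
$$\Pr[\iota>\tau]\le2^{S-\tau}\quad\text{if $\Pi$ takes at most $2^S$ values},\tag{1}$$
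$$\Pr[\iota>\tau]\le(I(X;\Pi)+1)/\tau.\tag{2}$$
The first bound holds because $2^\iota\le1/\Pr[\Pi=\pi]$. The second is Markov's inequality, since $\mathbf E\iota=I(X;\Pi)$ and the negative part of $\iota$ has expectation at most $\max_{0<y<1}y\log(1/y)<1$.

Let $U=(U_1,\dots,U_W)$ be a random sequence of distinct coordinates, and write $U_J=\{U_i:i\in J\}$. Let $Z\in\{\pm1\}^W$ have law $\mu_0$ or $\mu_1$. Assume that $(X,\Pi)$, $U$ and $Z$ are independent, and put $Y_i=X_{U_i}Z_i$. Let $\mathcal J$ be the family of sets $J$ for which $\mathbf E\prod_{i\in J}Z_i$ differs under $\mu_0$ and $\mu_1$.

**LEMMA 7.** *Suppose that $\Pr[U_J=A]\le(|J|/T)^{|J|}$ for all $J\in\mathcal J$ and all $A$. For every $\tau\ge W$, the two laws of $(\Pi,U,Y)$ have TV at most*
$$\Pr[\iota>\tau]+\Big(\sum_{J\in\mathcal J}(4\tau/T)^{|J|}\Big)^{1/2}.$$

PROOF. Fix $\Pi=\pi$. Let $f$ be the conditional density of $X$ with respect to the uniform measure, and let $g=f\cdot\mathbf 1[f\le2^\tau]$. The part $f-g$ contributes at most its mass, $\Pr[\iota>\tau\mid\pi]$, to the distance.

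We have $\|g\|_{1+\delta}^2\le2^{2\delta\tau}$. For $1\le\ell\le W$, Theorem 5 with $\delta=\ell/\tau$ gives $\sum_{|A|=\ell}\hat g(A)^2\le(4\tau/\ell)^\ell$. Hence $\mathbf E_U\,\hat g(U_J)^2\le(4\tau/T)^{|J|}$ for $J\in\mathcal J$.

Given $U$, the part of the density of $Y$ that comes from $g$ has Fourier coefficients $\hat g(U_J)\,\mathbf E\prod_{i\in J}Z_i$. By Cauchy–Schwarz and Parseval, half the $L_1$ distance between its two versions is at most $(\sum_{J\in\mathcal J}\hat g(U_J)^2)^{1/2}$. Now average over $U$ using Jensen's inequality, and then over $\pi$. □

## 3. STRETCH $k$ IN A SINGLE PASS

The algorithm has a parameter $\Delta>1$, and we set $\rho=\Delta^{1/k}$. It maintains the spanner $H$ and a forest $F\subseteq H$, both initially empty. As in [KW14], a spanning forest handles the crowded parts of the graph.

**Algorithm 1** (processing an edge $e=uv$). Let $H^+=H+e$.

1. If $|B_{H^+}(u,2k+2)|\ge\Delta$, call $e$ *heavy*. Add it to $F$ and $H$ if it joins two components of $F$.
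2. Otherwise call $e$ *light*. Add it to $H$ if either of the following holds.
   - **(a)** For some $0\le r<k$ and some ordering $(x,y)$ of its endpoints, $|B_H(x,r+1)|<\rho^{r+1}$ and $|B_H(y,r)\setminus B_H(x,r+1)|\ge\rho^r/2$.
   - **(b)** At least $\rho^{k-1}/2$ ordered pairs $(x,y)$ are *improved*, meaning that $\mathrm{dist}_{H^+}(x,y)<\mathrm{dist}_H(x,y)$ and $\mathrm{dist}_{H^+}(x,y)\le k+1$.

All tests can be performed by breadth-first searches in the stored graph.

**LEMMA 8.** *$H$ has $O(kn\rho)$ edges.*

PROOF. The forest has fewer than $n$ edges. Each use of (a) for a given $(x,r)$ adds at least $\rho^r/2$ vertices to a ball of size less than $\rho^{r+1}$. So (a) is used at most $kn(2\rho+1)$ times.

For (b), fix $x$ and consider the last use of (b) that improves a pair $(x,\cdot)$. The new shortest path contains $e$, so $B_{H^+}(x,k+1)\subseteq B_{H^+}(u,2k+2)$, which has fewer than $\Delta$ vertices. This ball contains every $y$ for which a use of (b) has improved $(x,y)$. Each pair is improved at most $k+1$ times. So (b) is used at most $(k+1)n\Delta/(\rho^{k-1}/2)=2(k+1)n\rho$ times. □

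**CLAIM 9.** *Every light edge $e$ has a rank $i\in\{0,\dots,k-1\}$ and a set $C_e$ of more than $\rho^i/2$ vertices with the following properties. Once $e$ is processed, each vertex of $C_e$ is within $H$-distance $i$ of one endpoint and $i+1$ of the other. If $i\ge1$, then $e$ was discarded, and at that time both endpoints satisfied $|B_H(\cdot,r)|\ge\rho^r$ for all $r\le i$.*

PROOF. If $e=uv$ is kept, take $i=0$ and $C_e=\{u\}$.

Otherwise let $i\ge0$ be least such that some endpoint $x$ has $|B_H(x,i+1)|<\rho^{i+1}$. Since $|B_H(u,k)|<\Delta$, we have $i<k$. Minimality gives the stated ball sizes. Let $y$ be the other endpoint and take $C_e=B_H(y,i)\cap B_H(x,i+1)$. Since (a) failed, $|C_e|>\rho^i/2$. □

In particular, the endpoints of a light edge of rank $i$ end up within distance $2i+1\le2k-1$.

**LEMMA 10.** *If $uv$ and $vw$ are distinct light edges, then $\mathrm{dist}_H(u,w)\le2k$ at the end of the stream.*

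PROOF. Say $uv$ arrives first, and let $uv$ and $vw$ have ranks $i$ and $j$. If $i+j\le k-1$, the distance is at most $(2i+1)+(2j+1)\le2k$.

Otherwise put $h=k-1-i$, so that $0\le h<j$. Then $vw$ was discarded. Consider $H$ at that moment. The set $C_{uv}\times B_H(w,h)$ contains more than $\rho^{k-1}/2$ pairs $(c,z)$, and each satisfies
$$\mathrm{dist}_{H^+}(c,z)\le\mathrm{dist}_H(c,v)+1+h\le k+1.$$
Since (b) failed, one of these pairs is not improved, so it satisfies the same bound in $H$. Going from $u$ to $w$ through $c$ and $z$ gives
$$\mathrm{dist}_H(u,w)\le\mathrm{dist}_H(u,c)+\mathrm{dist}_H(c,v)+1+2h\le2i+2+2h=2k.\qquad\square$$

**Proof of Theorem 1.** By pairing consecutive edges, the ends of a path of $\ell$ light edges are within $H$-distance $f_k(\ell)$. For $\Delta=n+1$ every edge is light, which proves the second assertion.

For the first assertion let $R=2k+3$. Every endpoint $x$ of an edge of $F$ has $|B_H(x,R)|\ge\Delta$. A maximal set of such vertices at pairwise $H$-distance greater than $2R$ has size at most $n/\Delta$. So these endpoints split into at most $n/\Delta$ classes, each of $H$-diameter at most $4R$.

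Take a shortest path in $G$, of length $\ell$. Replace each heavy edge by the path in $F$ between its endpoints, and mark all positions on these replacement paths. Follow the resulting walk. On reaching a marked position, jump to the last marked position of the same class, and then continue along the walk to the next marked position or to the end.

Each class causes at most one jump, and a jump costs at most $4R$. The part before the first jump is a light subpath of the original path. Each later part is a single edge of $F$ or another such subpath, and these subpaths are edge-disjoint. The distance in $H$ is therefore at most
$$k\ell+k-1+(4R+k)\,n/\Delta.$$
Take $\Delta=21k^2d$. Since $4R+k\le21k$ and $n/d\ge k$, the additive term is at most $k-1+n/(kd)\le n/d$. Finally $\rho=O(d^{1/k})$, so Lemma 8 gives the size bound. □

**REMARK 11.** Fix $k\ge2$ and assume the girth conjecture for $k-1$. Then $f_k(\ell)$ cannot be lowered for any fixed $\ell$ by a one-pass spanner algorithm with $o(n^{1+1/(k-1)})$ bits.

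To see this, let Alice insert $\lceil\ell/2\rceil$ identical copies of an arbitrary subgraph of a graph with at most $n/\ell$ vertices and girth at least $2k$. To query an edge $xy$, Bob joins each copy of $y$ to the next copy of $x$, and appends one pendant edge if $\ell$ is even. The ends of the chain are at distance $\ell$ if $xy$ is present, and at least $f_k(\ell)$ otherwise. The indexing lower bound [KNR99] now applies. By contrast, $k\ell$ is achievable offline for all $\ell\ge2$ [Par14].

## 4. LOWER BOUND FOR ESTIMATING ONE DISTANCE

We need two distributions that agree locally but that OR tells apart. The construction is a variant of [Spa08].

**LEMMA 12.** *Let $c\ge2$ and $r\ge1$ be integers and let $W=cr^2$. There are distributions $\mu_0,\mu_1$ on $\{\pm1\}^W$ with equal marginals on every $r$ coordinates, such that some coordinate is $+1$ with probability $1$ under $\mu_1$, and with probability at most $7/c$ under $\mu_0$.*

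PROOF. On the $r+2$ nodes $\{0,1\}\cup\{ci^2:1\le i\le r\}$, let $\omega(a)=1/\prod_{b\ne a}(a-b)$. By Lagrange interpolation, $\sum_a\omega(a)q(a)=0$ for every polynomial $q$ of degree at most $r$. The weights $\omega(0)$ and $\omega(1)$ have opposite signs. Since $\prod_{j\in[r]\setminus\{i\}}|i^2-j^2|=(r+i)!\,(r-i)!/(2i^2)$,
$$\frac{|\omega(ci^2)|}{|\omega(0)|}=\frac2{ci^2-1}\cdot\frac{r!^2}{(r+i)!\,(r-i)!}\le\frac4{ci^2}.$$

Normalize $|\omega|$ on the nodes where $\omega$ has the sign of $\omega(0)$ to get a distribution $\nu_0$, and on the other nodes to get $\nu_1$. Taking $q=1$ shows that the two normalizers are equal. So $\nu_0$ and $\nu_1$ have the same first $r$ moments. Also $\nu_1(0)=0$ and $\nu_0(0)\ge1-7/c$.

To sample $\mu_\theta$, draw $a\sim\nu_\theta$ and set exactly $a$ uniformly chosen coordinates to $+1$. A fixed set of $\ell\le r$ coordinates is all $+1$ with probability $\mathbf E\binom a\ell/\binom W\ell$, which does not depend on $\theta$. These probabilities determine the marginals. □

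**Proof of Theorem 2.** The $\Omega(n)$ term follows from indexing: Alice joins $s$ to a set of vertices, and Bob joins one vertex to $t$.

For the other term, set
$$c=\lceil140k/\epsilon\rceil,\quad g=\lceil(n/d+k+1)/\epsilon\rceil,\quad r=\lceil2\log(20g)\rceil,\quad W=cr^2,\quad B=2gW.$$
Then $g=\Theta(n/d)$ and $r=\Theta(\lambda)$, so $(n-2)/B\ge d/(C\lambda^2)$ for a suitable $C\ge1$. Let $M=\lfloor\gamma_k((n-2)/B)/2\rfloor$.

The term to be proved vanishes unless $d\ge\lambda^2$, so it is $O(n)$ when $M<300c$. We therefore assume $M\ge300c$, and show that the space $S$ is $\Omega(gMr)$.

*The instance.* Fix a graph with at most $(n-2)/B$ vertices, girth at least $2k+2$, and $2M$ edges named $e_{j,\pm1}$ for $j\in[M]$. Alice draws a uniform $X\in\{\pm1\}^{B\times M}$. She inserts $B$ vertex-disjoint blocks, where block $b$ contains the edges $e_{j,X_{bj}}$ for $j\in[M]$.

Bob draws a uniformly random sequence of $gW$ cells $(b,j)$ in distinct rows, and splits it into $g$ groups of size $W$. Independently for each group he draws $Z\sim\mu_\theta$ from Lemma 12. If the $i$-th cell of the group is $(b,j)$, he is given $Y_i=X_{bj}Z_i$, and he calls the two ends of $e_{j,Y_i}$ the *entry* and *exit* of block $b$. This edge is present exactly when $Z_i=+1$.

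Bob joins $s$ to all entries of the first group, all exits of each group to all entries of the next, and all exits of the last group to $t$.

*The gap.* If $\theta=1$, every group has a present edge, so $\mathrm{dist}(s,t)=2g+1$. A correct estimate is then at most
$$(k+1-\epsilon)(2g+1)+n/d\le2(k+1)g-\epsilon g.$$

Every $s$–$t$ path uses at least $g+1$ of Bob's edges, and crosses some block of each group from entry to exit. In a group with no $+1$, this crossing has length at least $2k+1$ by the girth condition. If $\theta=0$, then by Markov's inequality, with probability at least $9/10$ at most $\epsilon g/(2k)$ groups contain a $+1$. In that event
$$\mathrm{dist}(s,t)\ge2(k+1)g-\epsilon g+1.$$
So the algorithm distinguishes the two values of $\theta$ with advantage at least $2/3-1/3-1/10>1/5$.

*The space bound.* Switch the groups from $\mu_0$ to $\mu_1$ one at a time. Some switch is detected with advantage greater than $1/(5g)$. Preserving this advantage, fix the algorithm's coins, the cells and vectors $Z$ of the other groups, and the rows of $X$ that those groups use.

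There remain $B'\ge gW$ rows, holding $T=B'M$ uniform bits. Let $\Pi$ be the memory state after Alice's edges and let $U$ be the cells of the switched group. The output is a function of $(\Pi,U,Y)$. For $|J|=\ell$, the set $U_J$ is uniform over $\binom{B'}\ell M^\ell\ge(T/\ell)^\ell$ possibilities. Every set in $\mathcal J$ has more than $r$ elements.

Take $\tau=Tr/(24W)\ge gMr/24$. Since $M\ge300c$ and $r\le10g$, we have $\tau\ge W\ge2r$. If $S\le\tau-r$, then Lemma 7 and (1) bound the advantage by
$$2^{-r}+\Big(\sum_{\ell>r}\binom W\ell\Big(\frac r{6W}\Big)^\ell\Big)^{1/2}\le2^{-r}+\Big(\sum_{\ell>r}2^{-\ell}\Big)^{1/2}\le\frac1{10g},$$
a contradiction. Hence $S>\tau/2=\Omega(gMr)$. □

Corollary 3 follows from Theorems 1 and 2, since a spanner provides an estimate.

## 5. LOWER BOUND FOR MULTIPLE PASSES

We build a block whose length is hidden from protocols with few rounds, and then chain $\Theta(n/d)$ independent blocks. Sections 5.1 and 5.2 follow the recursive scheme of [CKP+21, AS23]. We give full proofs because we need a statement about communication rather than memory.

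### 5.1 Layered graphs

A *layered graph* has edges only between consecutive layers, with $m$ labelled inputs in its first layer and $m$ labelled outputs in its last. A *forward* path advances one layer at each step. The graph *realizes* a permutation $\sigma$ if a forward path from input $a$ to output $b$ exists exactly when $b=\sigma(a)$. Concatenating graphs, by identifying outputs with inputs, composes the permutations.

Let $m\ge4$ be a power of two. We use two classical constructions.

- **Switches [Ben65].** Every permutation of $[m]$ is a composition of $2\log m-1$ maps of the form $(a,\xi)\mapsto(a,\xi z_a)$ with $z\in\{\pm1\}^{m/2}$. Each map uses its own fixed identification of $[m]$ with $[m/2]\times\{\pm1\}$.
- **Induced matchings [Beh46, RS78].** For some power of two $m'$ with $m\le m'\le m2^{O(\sqrt{\log m})}$, there is a bipartite graph with $m'/2$ vertices per side whose edges split into $m$ induced matchings, each of size $4m$.

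We define random layered graphs $G_q(m,\sigma)$ that realize $\sigma$. Their edges have *levels* $0,\dots,q$. The graph $G_0(m,\sigma)$ is the matching $\sigma$, at level $0$. For $q\ge1$, decompose $\sigma$ into switches by a fixed rule, and concatenate one independent *gadget* for each vector $z$. With $K=3\log m$, the gadget is built as follows.

1. For each $\kappa\in[K]$ and each edge $xy$ of the bipartite graph, draw a uniform sign $X_{\kappa,xy}$. The $\kappa$-th *table* has $m'$ vertices per side, and has the level-$q$ edges joining $(x,\xi)$ to $(y,\xi X_{\kappa,xy})$ for $\xi=\pm1$.
2. Draw a uniform $j\in[m]$. For each $\kappa$, draw a uniform injection $a\mapsto U_{\kappa,a}$ from $[m/2]$ into the $j$-th matching. Draw signs $Z_{\kappa,a}$ uniformly subject to $\prod_\kappa Z_{\kappa,a}=z_a$. Put $Y_{\kappa,a}=X_{\kappa,U_{\kappa,a}}Z_{\kappa,a}$. Call $\Sigma=(j,U,Y)$ the *key*.
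3. Define permutations $\phi_\kappa,\psi_\kappa$ of $[m']\supseteq[m]$ from the key. If $U_{\kappa,a}=xy$, set $\phi_\kappa(a,\xi)=(x,\xi)$ and $\psi_\kappa(y,\xi)=(a,\xi Y_{\kappa,a})$. Extend them by a fixed rule.
4. Piece $\kappa$ is the concatenation of $G_{q-1}(m',\phi_\kappa)$, table $\kappa$ and $G_{q-1}(m',\psi_\kappa)$, using fresh randomness. Only the labels in $[m]$ remain inputs and outputs. Concatenate the $K$ pieces.

Because the matching is induced, piece $\kappa$ realizes $(a,\xi)\mapsto(a,\xi Z_{\kappa,a})$. So the gadget realizes the switch $z$. The vertex set and the layers do not depend on $\sigma$ or on the randomness.

### 5.2 Hiding from protocols

In a $q$-round protocol, player $P_i$ holds the edges of level $i$. In each round, $P_q,\dots,P_0$ write on a common board in this order. Fix $C$. Let $\delta_q(m)$ be the largest TV between the transcripts on $G_q(m,\sigma)$ and $G_q(m,\sigma')$, over all $\sigma,\sigma'$ and all deterministic $q$-round protocols with at most $2^C$ transcripts. Note that $\delta_0(m)=0$.

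**LEMMA 13.** *For $q\ge1$,*
$$\delta_q(m)\le2\log m\cdot\big(4K\delta_{q-1}(m')+(C+2m)/m^2\big).$$

PROOF. Change one gadget at a time, fixing the others. It suffices to bound the TV between two values of $z$ for a single gadget by the expression in parentheses. Let $\Gamma$ denote its $2K$ recursive subgraphs, and let $\Pi$ be the board just after the last message of $P_q$.

*Reduction to $(\Pi,\Sigma)$.* Given $\Sigma$, the variable $\Gamma$ is independent of $X$, and its law does not depend on $z$. The event $\Pi=\pi$ is a rectangle in $(X,\Gamma)$. Hence the law of $\Gamma$ given $(\Pi,\Sigma)$ does not depend on $z$ either. The full transcript is a function of $(\Pi,\Gamma)$, so it suffices to compare the two laws of $(\Pi,\Sigma)$.

*Removing the key.* Let $\Pi^*$ be the board obtained in place of $\Pi$ when $\Gamma$ is replaced by independent copies of $G_{q-1}(m',\mathrm{id})$. For fixed $(X,\Sigma)$, the messages of $P_q$ are functions of the board. So $\Pi$ is determined by a $(q-1)$-round protocol among the other players. Replacing the subgraphs one at a time shows that $(\Pi,\Sigma)$ and $(\Pi^*,\Sigma)$ have TV at most $2K\delta_{q-1}(m')$. We pay this once for each of the two values of $z$.

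*Applying Lemma 7.* The pair $(X,\Pi^*)$ is independent of $(j,U,Z)$. Let $X^{(j)}$ be the $T=4mK$ signs on matching $j$. These vectors are independent for different $j$, so $\sum_jI(X^{(j)};\Pi^*)\le C$.

Fix $j$ and take $\tau=W=mK/2\ge m$, so that $4\tau/T=1/2$. Each set in $\mathcal J$ has the form $[K]\times A$ with $u=|A|\ge1$. Its image under $U$ is uniform over $\binom{4m}u^K\ge(T/(uK))^{uK}$ sets. By Lemma 7 and (2), the TV given $j$ is at most
$$\frac{I(X^{(j)};\Pi^*)+1}m+\Big(\sum_{u\ge1}(m/2)^u2^{-uK}\Big)^{1/2}\le\frac{I(X^{(j)};\Pi^*)+2}m.$$
Averaging over $j$ gives $(C+2m)/m^2$. □

### 5.3 Chaining blocks and setting parameters

**Proof of Theorem 4.** Let $\Lambda=2^{c_0p\sqrt{\log d}}$ for a large absolute constant $c_0$, and take $c=100c_0$. Then $\Lambda\le d^{1/100}$. Let $m$ be the largest power of two that is at most $d/(20\Lambda)$.

By induction, every width in the recursion for $G_p(m,\sigma)$ is at most $m2^{O(p\sqrt{\log d})}\le d$. The recursion contains $(O(\log^2d))^p$ gadgets. Unrolling Lemma 13 gives
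$$\delta_p(m)\le\Lambda(C+2m)/m^2.\tag{3}$$

*The instance.* Fix permutations with $\sigma_1(1)=1$ and $\sigma_0(1)\ne1$. A *block* is $G_p(m,\sigma_\theta)$ for a uniform bit $\theta$, together with a new path of length $L+1$ from input $1$ to output $1$. Here $L$ is the length of a forward input–output path. The distance between these two vertices is $L+1-\theta$. For large $c_0$, a block has at most $m\Lambda\le d/20$ vertices.

Chain $B=\lceil10n/d\rceil$ independent blocks $G^1,\dots,G^B$, identifying output $1$ of each with input $1$ of the next. Let $s,t$ be the ends of the chain, and pad to $n$ vertices. Stream the edges in decreasing order of level, with the new paths at level $0$.

Consider an algorithm with space $S$, and fix its coins so that it succeeds with probability at least $2/3$ on this distribution. Its memory states after each level form a $p$-round transcript $\Pi$ of at most $2p^2S$ bits.

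Guess that $\theta_b=1$ exactly when the output $H$ crosses block $b$ in $L$ steps. When the algorithm succeeds, each wrong guess adds at least $1$ to $\mathrm{dist}_H(s,t)-\mathrm{dist}_G(s,t)$. So at most $n/d\le B/10$ guesses are wrong. For a uniform $b$, the guess is wrong with probability at most $1/3+1/10$.

*Direct sum.* Let $D_b$ consist of $\theta_b$, all keys in block $b$, and all selected signs $X_{\kappa,U_{\kappa,a}}$ in that block. The bounds on widths and on the number of gadgets give $\mathrm{Ent}(D_b)\le m\Lambda$. Given $D_b$, the level-$0$ edges of the block are determined, and its remaining signs are independent and uniform.

Players who hold a single block can therefore proceed as follows. They publicly draw a uniform $b$ and the variables $D_{-b}$ of the other blocks. They put their own block in position $b$, privately draw the remaining signs of their levels in the other blocks, and run the algorithm.

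Write $R=(b,D_{-b})$ and $D=(D_1,\dots,D_B)$. The blocks are independent given $D$, and $b$ is independent of the simulated instance and of $D$. Hence
$$I(G^b;\Pi\mid R)\le m\Lambda+\frac1B\sum_{i=1}^BI(G^i;\Pi\mid D)\le m\Lambda+\frac{2p^2S}B.$$

*Compression.* The private coins are independent. So given $R$ and the earlier messages, the law of each message depends on $G^b$ only through the speaker's input. Apply Theorem 6 to each message under this conditioning. By the chain rule, we obtain a public-coin $p$-round protocol that samples $\Pi$ with expected communication $O(m\Lambda+p^2S/B+p^2)$.

Abort when the communication reaches 100 times this bound, and fix the public coins. The result is a deterministic protocol with $C=O(m\Lambda+p^2S/B+p^2)$ whose transcript predicts $\theta$ with error at most $1/3+1/10+1/100<0.45$. Thus $\delta_p(m)\ge1/10$.

By (3), $C\ge m^2/(10\Lambda)-2m$. Since $m\ge d/(40\Lambda)\ge\Lambda^{99}/40$, the terms $m\Lambda$, $p^2$ and $2m$ are negligible. Therefore
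$$S=\Omega\Big(\frac{Bm^2}{p^2\Lambda}\Big)=\Omega\Big(\frac{nd}{p^2\Lambda^3}\Big),$$
which is at least $nd\cdot2^{-cp\sqrt{\log d}}$ for large $c_0$. □
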